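# Pay-as-Bid Unknown Worker Recruitment: Equilibrium Regret of Budgeted and Differentially Private Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bandit policies for mobile crowdsensing often pay each worker the cost it reports, and are analyzed as if the reports were honest. This paper analyzes them at equilibrium. Each of $N$ workers quotes one price, from a fine grid with a cap, for a campaign with budget $B$. The platform learns the workers' qualities and pays as bid. The quotes form a Nash or correlated equilibrium of the resulting complete-information game. True costs are at most half the cap, and mean qualities are bounded below. First, under any policy with regret $R\ge\sqrt B$ against the quoted prices, every Nash equilibrium yields at least the reward of a second-price auction with known qualities, minus $O(R\log(eB/R))$. Second, logarithmic regret does not survive strategic pricing. Fix a market with Bernoulli qualities, a unique best worker and a cap that does not bind the second price. For every policy with the finite-time guarantee of UCB, every correlated equilibrium has welfare regret $\Theta(B^{2/3}\log^{1/3}B)$. Third, unconditional hiring removes this loss. We give a $\delta$-differentially private policy whose welfare regret and second-price shortfall are both $\tilde O(\sqrt{NB}+N/\delta)$ in every Nash equilibrium. Among policies with regret $\tilde O(\sqrt B)$, its welfare regret is optimal up to logarithms on each of the fixed markets above.

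**Index Terms**—Differential privacy, mobile crowdsensing, multi-armed bandit, pay-as-bid equilibrium, worker recruitment

## 1 Introduction

A Mobile CrowdSensing (MCS) platform spends a limited budget on workers whose Qualities of Completing tasks (QoCs) it does not know in advance. The standard model is a budgeted Multi-Armed Bandit (MAB). Each worker is an arm, and the platform looks for the arm with the highest *density*, that is, mean QoC per unit of cost. Upper Confidence Bound (UCB) policies find it with regret logarithmic in the budget [2]. Zhao et al. [1] added differential privacy to this model.

These analyses assume that workers report their true costs. The usual way to drop that assumption is a truthful auction. However, deterministic truthful bandit auctions separate exploration from exploitation, which raises the regret exponent to $2/3$ [3], [4].

The closing discussion of [1] suggests that an auction may not be needed. A worker who inflates its cost past a critical value will be replaced, so the platform should pay no more than in a second-price auction. No proof is given. The suggestion is also not obvious, because a learner keeps hiring workers who ask too much and cannot distinguish close offers. This paper asks what a bandit policy achieves when it pays as bid and workers price strategically.

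**A Toy Example.** Two workers have mean QoC $1/2$, and their true costs are $1$ and $2$. With honest quotes, UCB hires the second worker $O(\log B)$ times. A strategic first worker will raise its quote toward $2$. If it leaves a density gap $g$, it gives up about $Bg$ in price and loses about $(\log B)/g^2$ tasks to exploration. This suggests $g\approx((\log B)/B)^{1/3}$, so that roughly $B^{2/3}$ tasks go to the wrong worker. The second worker must keep its own margin near $g$ to receive those tasks, so it earns only about $B^{1/3}$. Now let the platform promise each worker about $\sqrt B$ tasks at whatever price it quotes. Following the leader closely is then worth less than quoting a high price, and the costly near-tie should break up.

The example is only a heuristic. Equilibria can be mixed or correlated, and the allocation of a bandit policy need not be monotone or continuous in the quotes. Our proofs therefore use nothing about a policy beyond bounds on how often it hires each worker. Under the assumptions of Section 2, the contributions are as follows.

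1) We establish the suggestion of [1] up to an error comparable to the policy's own regret $R$. In every Nash equilibrium, the reward is at least the second-price reward minus $O(R\log(eB/R))$, with an absolute constant. For correlated equilibria we prove a similar bound that depends on the gap between the two best workers (Theorems 3.4 and 3.6).

2) We show that the exponent $2/3$ appears without any truthfulness requirement. Call a market *contested* if it has Bernoulli QoCs, a unique best worker and a cap that does not bind the second price. In such a market, suppose that a policy hires a worker with gap $g$ at most $O((\log B)/g^2)$ times and spends its budget. Then every correlated equilibrium has welfare regret $\Theta(B^{2/3}\log^{1/3}B)$. The platform's reward exceeds the second-price reward by the same order (Theorem 4.3).

3) We propose the Differentially Private Retainer (DPR) algorithm, which uses no payments other than the quotes. Its welfare regret and its shortfall from the second-price reward are both $\tilde O(\sqrt{NB}+N/\delta)$ in every Nash equilibrium. In every correlated equilibrium, the same bound holds after division by the gap between the two best workers (Theorem 5.3).

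4) We prove a matching lower bound. In a contested market, a policy with regret $R=o(B)$ has welfare regret $\Omega(B/(R\log B))$ in every correlated equilibrium (Theorem 4.4).

Section 2 presents the models and the problem. Sections 3 and 4 prove the general upper and lower bounds, and Section 5 develops DPR. Related works, a discussion and the conclusion follow in Sections 6–8.

## 2 Models and Problem

### 2.1 System Overview

The system has $N\ge2$ workers and a budget $B\ge N$. A price cap $H\ge2$ and a quality floor $q_0\in(0,1)$ are public. We write $\tau=1/B$.

**Definition 2.1 (Market).** Worker $i$ has a true cost $c_i\in[1,H/2]$ per task. Its QoCs are i.i.d. in $[0,1]$ with mean $q_i\ge q_0$, independently of the other workers. Its *true density* is $\theta_i=q_i/c_i$. We number the workers so that $\theta_1\ge\dots\ge\theta_N$, and let $\sigma_i=\theta_1-\theta_i$. The platform knows none of these quantities.

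**Definition 2.2 (Pay-as-Bid Campaign).** The platform announces a policy. Each worker $i$ then quotes one price $b_i$ from a finite menu in $[c_i,H]$. The menu contains $c_i$ and $H$, and consecutive prices differ by at most $\tau$. In each time slot, the platform recruits one worker, observes its QoC and pays its quote. Total payments never exceed $B$. We denote by $z_i$ the number of times worker $i$ is recruited.

### 2.2 The Budgeted Multi-Armed Bandit Model

Fix a quote vector $b$. Worker $i$ *offers* the density $y_i=q_i/b_i$. The best offer is $y^*=\max_iy_i$, and the *gap* of worker $i$ is $g_i=y^*-y_i$. Its *share* of the budget is $x_i=b_i\mathbb E[z_i\mid b]/B$. We assign the unspent share to a dummy worker $0$ with $y_0=0$, so that $\sum_{i=0}^Nx_i=1$.

**Definition 2.3 (Regret Bound).** A policy has *regret bound* $R$ if, for all admissible QoC distributions and all $b\in[1,H]^N$,

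$$By^*-\sum_{i=1}^Nq_i\mathbb E[z_i\mid b]=B\sum_{i=0}^Nx_ig_i\le R.$$

We always take $\sqrt B\le R\le B$, and write $r=R/B$ and $\Lambda=\ln(e/r)$. Note that $\tau\le r$.

**Definition 2.4 (UCB-Type Policy).** A policy is *UCB-type with parameter* $A\ge1$ if it leaves at most $H$ of the budget unspent and satisfies $\mathbb E[z_i\mid b]\le A/g_i^2$ whenever $g_i>0$. Both conditions must hold for all admissible QoC distributions and all quotes.

The bounds stated in [2] and in [1, Lemma 4.4] have this form, with $A=O(\log B)$ and $A=O(\log^2B)$ respectively. Lemma 5.2 gives a private example with a self-contained proof.

**Definition 2.5 ($\delta$-Differential Privacy).** A policy is $\delta$-differentially private if, for every quote vector, changing the QoCs of one time slot changes the probability of any set of complete recruitment schedules by a factor of at most $e^\delta$.

### 2.3 Problem Formalization

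The profit of worker $i$ is $(b_i-c_i)\mathbb E[z_i\mid b]=(B/\theta_i)U_i(b)$, where

$$U_i(b)=x_i(\theta_i-y_i)\ge0.$$

We call $U_i$ its *payoff*.

**Definition 2.6 (Equilibrium).** A distribution over quote vectors is a *correlated equilibrium* if $\mathbb E\,U_i(b)\ge\mathbb E\,U_i(\phi(b_i),b_{-i})$ for every worker $i$ and every map $\phi$ from its menu to itself. It is a *Nash equilibrium* if, in addition, the quotes are independent. The word "equilibrium" alone means correlated equilibrium. We write $u_i=\mathbb E\,U_i(b)$.

The game is finite, so Nash equilibria exist.

A second-price auction with known qualities would hire worker $1$ at the price $\min\{q_1/\theta_2,H\}$. Ignoring rounding, it would collect the reward $B\beta$, where

$$\beta=\max\{\theta_2,\;q_1/H\}.$$

**Definition 2.7 (Shortfall and Welfare Regret).** The *shortfall* $S$ and the *welfare regret* $W$ of an equilibrium are

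$$S=B\beta-\sum_{i=1}^Nq_i\mathbb E[z_i],\qquad W=\sum_{i=1}^Nc_i\sigma_i\mathbb E[z_i].$$

**Remark:** The budget is spent under either payment rule, so we read the suggestion of [1] as the statement $S\le0$. The quantity $W$ is the additional QoC that the same true expenditure would have produced in the hands of the best worker. With honest quotes, it equals the usual regret up to the unspent budget.

The problem is to bound $S$ and $W$ over all equilibria. Table 1 collects the notation.

TABLE 1: Main notation

| Variable | Description |
|---|---|
| $\theta_i,\ y_i,\ g_i$ | true density, offered density and gap of worker $i$ |
| $x_i,\ u_i$ | share of the budget and equilibrium payoff |
| $\beta,\ m$ | second-price density, and the margin $\theta_1-\beta$ |
| $p_i,\ P$ | markup $\beta-y_i$, and the lowest markup |
| $R,\ r,\ \Lambda$ | regret bound, $R/B$, and $\ln(e/r)$ |
| $S,\ W$ | shortfall and welfare regret |

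## 3 The Second-Price Guarantee of Low-Regret Policies

This section bounds the shortfall of an arbitrary low-regret policy. We first record some basic deviations, and then treat Nash and correlated equilibria. All hidden constants in this section are absolute.

### 3.1 Markups and Tail Functions

Let $m=\theta_1-\beta$. The *markup* of worker $i$ is $p_i=\beta-y_i$. Let $P=\min_{i\ge1}p_i$, so that $g_i=p_i-P$. For $j\ge2$ we have $p_j\ge\theta_j-y_j\ge0$. By Definition 2.3,

$$S\le B\,\mathbb E[P]+R.\tag{1}$$

The markups available to worker $i$ range from $\beta-\theta_i$ to $\beta-q_i/H$ in steps of at most $\tau$. Hence every closed subinterval of this range of length $\tau$ contains an available markup. The range of worker $1$ contains $[-m,0]$.

A nonincreasing function $f:(0,\infty)\to[0,1]$ is a *tail function* of a policy if

$$\sum_{i\ge0:\,g_i\ge g}x_i\le f(g)\quad\text{for all quotes and all }g>0.$$

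In particular, a worker whose offer beats every other offer by at least $g$ has share at least $1-f(g)$. We use two tail functions.

- A policy with regret bound $R$ has the tail function $\min\{1,r/g\}$.
- A UCB-type policy has the tail function $\min\{1,a/g^2\}$, where $a=H(NA+1)/B$. Since $\sum_ix_ig_i\le\int_0^1f$, its regret is at most $2B\sqrt a$.

Finally, let $D=m-u_1$ and $\overline W=B\sum_{i\ge1}\sigma_i\mathbb E[x_i]$.

**Lemma 3.1.** *In every equilibrium, $W\le\overline W\le HW$ and*

$$Bm\sum_{j\ge2}\mathbb E[x_j]\le\overline W\le S+BD.\tag{2}$$

*Moreover, for every $h>0$, both $D$ and (almost surely) $-p_1$ are at most $h+\tau+f(h)$.*

*Proof:* The first claim follows from $c_i\le b_i\le Hc_i$. The left side of Eq. 2 follows from $\sigma_j\ge m$. Since $\theta_ix_i=U_i+x_iy_i$ and payoffs are nonnegative,

$$\overline W\le B\theta_1-Bu_1-(B\beta-S)=S+BD.$$

Both $D$ and $-p_1$ are at most $m$, so for the last claim we may assume $m>h+\tau$. A markup in $[-h-\tau,-h]$ then gives worker $1$ a payoff of at least $m-h-\tau-f(h)$, whatever the others quote. This bounds $u_1$ from below. It also bounds $m+p_1$ from below for every markup $p_1$ used in equilibrium, because that markup earns at most $m+p_1$. ■

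If $\beta>\theta_2$, then $P\le p_1\le0$, so $S\le R$. In this case the bounds on $S$ below are immediate. **For the rest of this section we assume $\beta=\theta_2$.** With $m_1=m$ and $m_2=0$, we then have $U_i=x_i(m_i+p_i)$ for $i\in\{1,2\}$.

**Lemma 3.2.** *Under a policy with regret bound $R$, every equilibrium satisfies $S\le7R+4B\Lambda\min\{u_1,u_2\}$.*

*Proof:* Let $i\in\{1,2\}$, and let $s\ge6r$ satisfy $\Pr\{P\ge s\}>0$. Worker $i$ has a markup of at least $s$ and a markup of at most $0$. It therefore has one in $[s-3r,s-2r]$. This markup has margin $m_i+p_i\ge s/2$, and it receives a share of at least $1/2$ whenever all other markups are at least $s$. Hence $\Pr\{P\ge s\}\le4u_i/s$.

Since $P\le1$, integration gives $\mathbb E[P_+]\le6r+4u_i\Lambda$. The lemma follows from Eq. 1. ■

### 3.2 Nash Equilibria

By Lemma 3.2, it suffices to show that one of the two best workers earns little. We do so by examining the highest markups that they use.

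**Lemma 3.3.** *Under a policy with regret bound $R$, every Nash equilibrium satisfies $\min\{u_1,u_2\}\le6400r$.*

*Proof:* Let $t$ be the largest markup that worker $1$ or worker $2$ uses with positive probability. If $t\le6400r$, then $u_2\le t$ and we are done. Otherwise, set

$$h=t/40,\qquad\varphi=r/h<1/160,\qquad v_i=u_i/(m_i+t).$$

Write $G_j(s)=\Pr\{p_j\ge s\}$, $F_i=\prod_{j\ne i}G_j$ and $F=\prod_jG_j$, where the products run over the real workers. Suppose, for a contradiction, that $v_1,v_2\ge40\varphi$.

First, every markup $p$ used by worker $i\in\{1,2\}$ earns $u_i$, so its expected share is at least $v_i$. That share is at most $F_i(p-h)+\varphi$. Applied to the worker who uses $t$, this shows that the other worker uses a markup of at least $t-h$. Applied to the largest markup of each of the two, it gives

$$F_i(t-2h)\ge\tfrac{39}{40}v_i>0,\qquad i=1,2.\tag{3}$$

In particular, $F(t-2h)>0$.

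Second, worker $i$ can deviate to a markup in $[t-5h,t-4h]$. Therefore $u_i\ge(m_i+t-5h)(1-\varphi)F_i(t-3h)$, and so

$$v_i\ge\tfrac78\cdot\tfrac{39}{40}F_i(t-3h).\tag{4}$$

Since $\frac78(\frac{39}{40})^2>\frac45$, Eqs. 3–4 give $F_i(t-3h)\le\frac54F_i(t-2h)$. Each ratio $G_j(t-3h)/G_j(t-2h)$ is at least one, and each $G_j$ is a factor of $F_1$ or $F_2$. Hence

$$F(t-3h)\le\tfrac{25}{16}F(t-2h).\tag{5}$$

Third, $x_1+x_2\le1$ always holds, and $x_i\le\varphi$ when $p_i\ge t-2h$ and $P<t-3h$. Thus

$$\sum_{i=1}^2v_iG_i(t-2h)\le\sum_{i=1}^2\mathbb E\big[x_i\mathbf 1\{p_i\ge t-2h\}\big]\le F(t-3h)+\varphi\sum_{i=1}^2G_i(t-2h).$$

Using $\varphi\le v_i/40$ and Eq. 4, we obtain

$$F(t-3h)\ge\tfrac45\sum_{i=1}^2G_i(t-2h)F_i(t-2h)=\tfrac85F(t-2h).$$

This contradicts Eq. 5, because $\frac85>\frac{25}{16}$.

Consequently, $v_i<1600r/t$ for some $i\in\{1,2\}$. If $i=2$, then $u_2<1600r$. If $i=1$, then $u_1<1600r+m/4$. We also have $u_1\ge(m-3r)/2$: this is trivial if $m<3r$, and otherwise follows by deviating to a markup in $[-3r,-2r]$. The two inequalities give $u_1<3202r$. ■

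Lemmas 3.2 and 3.3 together give the first main result.

**Theorem 3.4.** *For every market and every policy with regret bound $R$, every Nash equilibrium satisfies $S=O(R\Lambda)$.*

### 3.3 Correlated Equilibria

The proof of Lemma 3.3 relies on independence. For correlated quotes, we instead let a worker cap its markup at a threshold, and we integrate over the threshold. Define

$$J(s)=\mathbb E\big[P\,\mathbf 1\{P\ge s\}\big],\qquad K=\sup_{s>0}sJ(s)\le1.$$

**Lemma 3.5.** *Let $f$ be a tail function, and set $\rho=\tau+\int_0^1f$ and $\alpha=\sup_{0<g\le1}g^2f(g)$. Every equilibrium satisfies $K\le2^{15}\rho^2+64\alpha$.*

*Proof:* Fix $s>0$ and $i\in\{1,2\}$. Let worker $i$ replace every markup that is at least $s$ by its largest available markup not exceeding $s$. When $P>s$, the new markup is at least $s-\tau$, and it beats all others by at least $P-s$. The equilibrium condition gives

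$$\mathbb E\big[x_i(m_i+p_i)\mathbf 1\{p_i\ge s\}\big]\ge\mathbb E\Big[\big((m_i+s)(1-f(P-s))-\tau\big)\mathbf 1\{P>s\}\Big].\tag{6}$$

Multiply by $s/(m_i+s)$, and note that $s(m_i+p)/(m_i+s)\le p$ for $p\ge s$. This shows that Eq. 6 also holds with $m_i$ replaced by $0$.

Fix $w>0$. Sum this version of Eq. 6 over $i\in\{1,2\}$ and integrate over $s>w$. With $\psi(p)=p(p-w)_+$, the result is

$$\mathbb E\Big[\sum_{i=1}^2x_i\psi(p_i)\Big]\ge\mathbb E\big[(P^2-w^2-2\rho P)\mathbf 1\{P>w\}\big].\tag{7}$$

We bound the sum on the left using $p_i=P+g_i$, $\sum_ix_ig_i\le\rho$ and $x_ig_i^2\le\alpha$.

- If $P>w$, then $\psi(p_i)=\psi(P)+(2P-w)g_i+g_i^2$. The sum is at most $P^2-Pw+2\rho P+2\alpha$.
- If $w/2\le P\le w$, then $\psi(p_i)\le(P+g_i)g_i$. The sum is at most $\rho P+2\alpha$.
- If $P<w/2$, then $\psi(p_i)>0$ implies $g_i>p_i/2$. Hence $\psi(p_i)\le4g_i^2$, and the sum is at most $8\alpha$.

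After substitution in Eq. 7, the terms $P^2$ cancel, leaving

$$w\,\mathbb E[(P-w)_+]\le4\rho J(w/2)+8\alpha.$$

The left side is at least $\frac w2J(2w)$. Taking $w=s/2$, we get

$$sJ(s)\le16\rho J(s/4)+32\alpha\le\frac{64\rho}{s}K+32\alpha.$$

Let $s_0=128\rho$. For $s\ge s_0$, this gives $sJ(s)\le K/2+32\alpha$. For $s<s_0$, we have $sJ(s)\le s_0(s_0+J(s_0))\le s_0^2+K/2+32\alpha$. Therefore $K\le2s_0^2+64\alpha$. ■

**Theorem 3.6.** *For every market and every policy with regret bound $R$, every correlated equilibrium satisfies*

$$S=O\Big(\min\big\{\sqrt{RB},\ R\Lambda^2/\sigma_2\big\}\Big).$$

*For a UCB-type policy, every correlated equilibrium also satisfies $S=O(\sqrt{HNAB})$.*

*Proof:* For every $s>0$ we have $\mathbb E[P_+]\le s+K/s$. Hence

$$\mathbb E[P_+]\le2\sqrt K.\tag{8}$$

For a UCB-type policy, $\alpha\le a$ and $\rho\le3\sqrt a$, so $K=O(a)$. For a policy with regret bound $R$, $\alpha\le r$ and $\rho\le2r\Lambda$, so $K=O(r)$. Eqs. 1 and 8 now give both square-root bounds.

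For the remaining bound, suppose that $m=\sigma_2>0$, and use $f(g)=\min\{1,r/g\}$. Let $\chi(p)=mp_++p_+^2$. Integrate Eq. 6 for $i=1$ over $s>0$. Since $m+P\le1$, this gives

$$\mathbb E[x_1\chi(p_1)]\ge\mathbb E[mP_++P_+^2/2]-\rho.$$

The function $\chi$ is $2$-Lipschitz on $(-\infty,\beta]$, and $x_1g_1\le r$. Hence $x_1\chi(p_1)\le x_1mP_++P_+^2+2r$, and

$$m\,\mathbb E[(1-x_1)P_+]\le\tfrac12\mathbb E[P_+^2]+\rho+2r.$$

Moreover, $\mathbb E[P_+^2]=\int_0^1J(s)\,ds\le r+K\Lambda=O(r\Lambda)$. It follows that

$$u_2=\mathbb E[x_2(P+g_2)]\le\mathbb E[(1-x_1)P_+]+r=O(r\Lambda/m).$$

Lemma 3.2 completes the proof. ■

## 4 The Welfare Regret of Strategic Pricing

We now turn to $W$. We first show that a close runner-up can always profit from the platform's need to explore. We then determine the welfare regret of UCB-type policies, and prove a lower bound for all low-regret policies.

### 4.1 The Profit from Exploration

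**Definition 4.1 (Contested Market).** A market is *contested* if its QoCs are Bernoulli with means below one and $\theta_1>\theta_2\ge q_1/H$. A *runner-up* is a worker $j$ with $\theta_j=\theta_2$.

Throughout this section, a contested market is fixed and $B$ grows. Thus $\beta=\theta_2$, and $m>0$ is a constant. Hidden constants depend on the market and on $H$, but not on the menus, the policy or the equilibrium.

We use the following change-of-measure inequality [8]. Suppose that two Bernoulli instances differ only in the mean of arm $j$, which is $q_j$ in one and $q_j'$ in the other. For every policy with a bounded number of rounds, and every $[0,1]$-valued function $Z$ of its history,

$$\mathbb E[z_j]\,\mathrm{kl}(q_j,q_j')\ge\mathrm{kl}(\mathbb E[Z],\mathbb E'[Z]).\tag{9}$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy. It satisfies

$$(1-x)\ln\frac1{1-x'}-\ln2\le\mathrm{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}.$$

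**Lemma 4.2.** *There are constants $\kappa,d_0>0$ with the following property. Under any policy with regret bound $R$, and for any $d\in[3r,d_0]$, every runner-up has a quote whose payoff is at least*

$$\lambda_d=\frac{\kappa\ln(d/r)}{Bd}$$

*against all quotes of the other workers with $p_1\ge-d$.*

*Proof:* Take

$$d_0=\min\Big\{\frac{\theta_2}4,\ \min_j\frac{1-q_j}{12H}\Big\},\qquad\kappa=\min_j\frac{q_j(1-q_j)}{288H^2}.$$

Since $c_j\le H/2$, the markups of a runner-up $j$ range from $0$ to at least $\theta_2/2$. Choose one in $[d,2d]$. If $p_1\ge-d$, then $g_j\le3d$. It suffices to prove that $x_j\ge\kappa\ln(d/r)/(Bd^2)$.

This holds if $x_j>1/2$, because $Bd^2\ge(d/r)^2$. So assume $x_j\le1/2$. Keep all quotes fixed, and raise the mean of worker $j$ to

$$q_j'=q_j+6db_j\le(1+q_j)/2.$$

Its offer now beats every other by at least $3d$, so its new share satisfies $1-x_j'\le r/(3d)$. Apply Eq. 9 with $Z=b_jz_j/B$:

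$$\mathbb E[z_j\mid b]\cdot\frac{72H^2d^2}{q_j(1-q_j)}\ge\frac12\ln\frac{3d}{4r}\ge\frac14\ln\frac dr.$$

Since $x_j\ge\mathbb E[z_j\mid b]/B$, the lemma follows. ■

### 4.2 UCB-Type Policies

With honest quotes, a UCB-type policy has $W=O(A)$. At equilibrium, its welfare regret is polynomial.

**Theorem 4.3.** *Fix a contested market and a constant $k$. For all sufficiently large $B$, every correlated equilibrium of every UCB-type policy with $A\le(\ln B)^k$ satisfies*

$$\Omega\Big(\frac{B^{2/3}\ln^2B}{A^{5/3}}\Big)\le W\le O\big(B^{2/3}A^{1/3}\big),\qquad\Omega\Big(\frac{B^{2/3}\ln B}{A^{2/3}}\Big)\le-S\le O\big(B^{2/3}A^{1/3}\big).$$

*In particular, if $A=\Theta(\ln B)$, then both $W$ and $-S$ are $\Theta(B^{2/3}\ln^{1/3}B)$.*

*Proof:* Here $a=\Theta(A/B)$, and we may take $r=2\sqrt a$. Lemma 3.1 with $h=a^{1/3}$ gives

$$D\le3a^{1/3},\qquad p_1\ge-3a^{1/3}\ \text{almost surely}.\tag{10}$$

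By Theorem 3.6, $S\le O(B\sqrt a)$. Both upper bounds now follow from $0\le W\le S+BD$.

The lower bounds rest on the following implication. For every $d\in[B^{-2/5},d_0]$,

$$\Pr\{p_1\ge-d\}\ge\tfrac12\quad\Longrightarrow\quad W=\Omega\Big(\frac{\ln^2B}{Ad^2}\Big).\tag{11}$$

To prove it, let $\mathcal E=\{p_1\ge-d\}$. For large $B$, we have $d\ge3r$ and $\lambda_d=\Omega(\ln B/(Bd))$. Given any set $I$, worker $2$ may switch to the quote of Lemma 4.2 whenever $p_2\in I$. Therefore

$$\mathbb E\big[x_2p_2\mathbf 1\{p_2\in I\}\big]\ge\lambda_d\Pr\{\mathcal E,\ p_2\in I\}.\tag{12}$$

First take $I=[2s,\infty)$ with $s>0$, and consider an outcome with $p_2\in I$. If $P\ge p_2/2$, then $x_2p_2\le2P\,\mathbf 1\{P\ge s\}$. Otherwise $g_2>p_2/2$, and $x_2p_2\le4a/p_2\le2a/s$. The left side of Eq. 12 is thus at most $K'/s$, where $K'=2K+2a$. By Lemma 3.5, $K'=O(a)$.

Choose $s=4K'/\lambda_d$. Then $\Pr\{\mathcal E,\ p_2\ge2s\}\le1/4$, and hence $\Pr\{\mathcal E,\ p_2<2s\}\ge1/4$. Now Eq. 12 with $I=[0,2s)$ gives

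$$\mathbb E[x_2]\ge\frac{\lambda_d}{8s}=\frac{\lambda_d^2}{32K'}.$$

By Lemma 3.1, $W\ge Bm\,\mathbb E[x_2]/H$. This proves Eq. 11.

By Eq. 10, the hypothesis of Eq. 11 holds for $d=3a^{1/3}$. This gives the lower bound on $W$.

Finally, let $d_1=\eta\ln B/(A^{2/3}B^{1/3})$ for a constant $\eta>0$. For large $B$, it lies in $[B^{-2/5},d_0]$. At $d=d_1$, the conclusion of Eq. 11 reads $W=\Omega(\eta^{-2}B^{2/3}A^{1/3})$. If $\eta$ is small enough, this contradicts the upper bound on $W$. Hence $\Pr\{p_1<-d_1\}>1/2$. Since $P\le p_1$, Eqs. 1 and 8 give

$$S/B\le2\sqrt K+r-d_1/2.$$

Both $\sqrt K$ and $r$ are $o(d_1)$, so $-S\ge Bd_1/4$ for large $B$. ■

For these policies and markets, the suggestion of [1] therefore holds with no error term once the budget is large. However, $B^{2/3}$ tasks, up to logarithms, go to inferior workers.

### 4.3 A Lower Bound for All Low-Regret Policies

**Theorem 4.4.** *For every contested market, there is a constant $c>0$ with the following property. Under every policy with regret bound $R\le cB$, every correlated equilibrium satisfies*

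$$W\ge\frac{cB}{R\ln B}.$$

*Proof:* Take $c$ small enough that $6\sqrt r\le d_0$ and $2r\le m$. By Lemma 3.1 with $h=\sqrt r$, the variable $V=\max\{-p_1,3r\}$ lies in $[3r,3\sqrt r]$ almost surely. Hence, for some $d\in\{3r,6r,12r,\dots\}$ with $d\le6\sqrt r$, the event $\mathcal E=\{d/2<V\le d\}$ has probability $\Omega(1/\ln B)$. Define

$$Y=\sum_{j\text{ runner-up}}\frac1{p_j+r}\ \ge\ \frac12.$$

We claim that

$$\mathbb E[Y\mathbf 1_{\mathcal E}]=\Omega\big(d\Pr\{\mathcal E\}/r\big).\tag{13}$$

This is immediate if $d=3r$. Otherwise, $p_1<-d/2$ on $\mathcal E$, so worker $1$ earns at most $m-d/2$ there. The event $\mathcal E$ depends only on its own quote, so it may switch on $\mathcal E$ to a markup in $[-2r,-r]$.

After this switch, the runners-up receive a total share of at most $rY$. All other competitors, including the dummy, have gaps bounded below by a constant, so they receive a total share of $O(r)$. Worker $1$ therefore earns at least $m-O(rY)$. The equilibrium condition gives Eq. 13.

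Next, let $j$ be a runner-up and $p$ one of its markups. Since $p_1\ge-d$ on $\mathcal E$, Lemma 4.2 and the equilibrium condition give

$$p\,\mathbb E\big[x_j\mathbf 1\{p_j=p\}\big]\ge\lambda_d\Pr\{\mathcal E,\ p_j=p\}.$$

Divide by $p+r$, and sum over $p$ and $j$. Using $\lambda_d\ge\kappa/(Bd)$ and Eq. 13, we obtain

$$\sum_{j\ge2}\mathbb E[x_j]\ge\lambda_d\,\mathbb E[Y\mathbf 1_{\mathcal E}]=\Omega\Big(\frac1{R\ln B}\Big).$$

Lemma 3.1 completes the proof, after decreasing $c$ if necessary. ■

## 5 The DPR Bandit Algorithm

This section gives a private policy that matches Theorem 4.4 at $R=\tilde O(\sqrt B)$. We describe the policy, state the algorithm and analyze its performance. Hidden constants in Lemma 5.2 and Theorem 5.3 depend only on $H$ and $q_0$.

### 5.1 The Retainer Policy

DPR has two stages. In the *retainer stage*, it recruits every worker $n_0$ times, whatever the quotes are. In the *learning stage*, it runs private elimination with doubling phases, in the manner of Sajed and Sheffet [9].

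The retainer stage resembles the exploration phase of the $\epsilon$-First policy in [1], but its observations are never used. Its purpose is to guarantee each worker a profit larger than what the worker could earn from exploration by trailing the leader. The parameters are

$$L=\ln(3NB^2),\qquad h=\sqrt{NL/B},\qquad n_1=\frac{128L}h+\frac{32L}\delta,\qquad n_0=\Big\lceil\frac{2Hn_1}{q_0}\Big\rceil.$$

We also write $R_*=\sqrt{NBL}+NL/\delta$. Then $Nn_0=\Theta(R_*)$.

### 5.2 The Detailed DPR Algorithm

**Algorithm 1** The DPR Algorithm

**Input:** quotes $b$, and $B,H,q_0,\delta$

The algorithm halts as soon as the next scheduled worker's quote exceeds the residual budget.

1. *Retainer stage:* recruit each worker $n_0$ times.
2. *Learning stage:* mark all workers active. For $\ell=0,1,2,\dots$:
   - Recruit each active worker $i$ for $2^\ell$ slots, and let $T_i$ be the sum of these QoCs.
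   - Set $\hat y_i=(T_i+\xi_i)/(2^\ell b_i)$, where $\xi_i$ is fresh Laplace noise of scale $1/\delta$.
   - Set $w_\ell=\sqrt{L/2^{\ell+1}}+L/(\delta2^\ell)$.
   - Deactivate each worker $i$ with $\hat y_i<\max_{j\text{ active}}\hat y_j-2w_\ell$.

The algorithm uses $O(B)$ arithmetic operations. Omitting the noise ($\delta=\infty$) makes it deterministic.

### 5.3 Performance Analysis

**Theorem 5.1.** *DPR is $\delta$-differentially private.*

*Proof:* Fix the quotes and the values of all noisy sums $T_i+\xi_i$. These determine the schedule, and hence the slots that enter each sum. Each slot enters at most one sum. The joint density of the noisy sums is a product of Laplace densities. Changing one slot moves the center of at most one factor by at most $1$, so it changes the product by a factor of at most $e^\delta$. Integrating over the values that produce a given set of schedules proves the claim. ■

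**Lemma 5.2.** *For all quotes and every worker with $g_i>0$,*

$$\mathbb E[z_i\mid b]\le n_0+2+\frac{128L}{g_i^2}+\frac{32L}{\delta g_i}.$$

*DPR has regret bound $O(R_*)$. Without the retainer stage, it is UCB-type with $A=2+128L+32L/\delta$.*

*Proof:* Hoeffding's inequality, the Laplace tail bound and $b_i\ge1$ show that each estimate satisfies $|\hat y_i-y_i|\le w_\ell$, except with probability $3e^{-L}$. There are at most $NB$ estimates, so all are accurate with probability at least $1-1/B$. The failure event contributes at most $1$ to $\mathbb E[z_i\mid b]$.

Suppose that all estimates are accurate. A worker with the best offer then stays active. Worker $i$ is not recruited after the first phase $\ell$ with $4w_\ell<g_i$. If $\ell=0$, it is recruited at most once in the learning stage. Otherwise $4w_{\ell-1}\ge g_i$, which implies

$$2^{\ell-1}\le\max\{32L/g_i^2,\ 8L/(\delta g_i)\}.$$

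The learning stage recruits it fewer than $2^{\ell+1}$ times, which proves the first claim. In particular,

$$x_i\le\frac{H(n_0+2)}B+\frac{Hn_1}{Bg_i}\qquad\text{whenever }g_i\ge h.\tag{14}$$

The unspent budget is less than $H$, so the regret is at most $Bh+H+NH(n_0+2+n_1)=O(R_*)$. The last claim follows by setting $n_0=0$ and using $g_i\le1$. ■

**Theorem 5.3.** *In every market, every correlated equilibrium of DPR satisfies $W\le2S+O(R_*)$. Consequently:*

1) *every Nash equilibrium satisfies $\max\{S,W\}=O(R_*\log B)$;*
2) *if $\sigma_2>0$, every correlated equilibrium satisfies $\max\{S,W\}=O(R_*\log^2B/\sigma_2)$.*

*Proof:* If $B<NHn_0$, then $B=O(R_*)$, and all claims follow from $W\le B$ and $|S|\le B$. We may therefore assume that the retainer stage is always completed.

By quoting $H$, worker $j$ earns a profit of at least $n_0(H-c_j)\ge n_0c_j$, whatever the others quote. Its payoff is then at least $q_jn_0/B\ge2Hn_1/B$. Hence every quote that a worker $j\ge2$ uses in equilibrium satisfies

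$$p_j\,\mathbb E[x_j\mid b_j]\ge(\theta_j-y_j)\,\mathbb E[x_j\mid b_j]\ge\frac{2Hn_1}B.$$

It follows that $p_j>0$ almost surely, and that

$$\mathbb E\Big[\frac{Hn_1}{Bp_j}\Big]\le\frac12\mathbb E[x_j].\tag{15}$$

Let $\epsilon=H(N(n_0+2)+1)/B$. We claim that

$$D\le h+\tau+\epsilon+\frac m2\sum_{j\ge2}\mathbb E[x_j].\tag{16}$$

This is trivial if $m\le h+\tau$. Otherwise, let worker $1$ deviate to a fixed markup in $[-h-\tau,-h]$. Each competitor $j$ then has a gap of at least $p_j+h$. By Eq. 14, the share that worker $1$ fails to receive is at most

$$\epsilon+\sum_{j\ge2}\frac{Hn_1}{Bp_j}.$$

By Eq. 15, its expectation is at most $\epsilon+\frac12\sum_{j\ge2}\mathbb E[x_j]$, where the $x_j$ are the equilibrium shares. The deviation has margin at least $m-h-\tau$ and cannot earn more than $u_1$. This proves Eq. 16.

Combining Eqs. 2 and 16 gives

$$\overline W\le S+B(h+\tau+\epsilon)+\overline W/2.$$

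Since $B(h+\tau+\epsilon)=O(R_*)$, we conclude that $W\le\overline W\le2S+O(R_*)$. The two consequences follow from Theorems 3.4 and 3.6 and Lemma 5.2. ■

**Remark:** Up to logarithms, $\min\{R_*,B\}$ is the minimax regret of private bandits with honest arms [10]. DPR also shows that Theorem 3.4 is tight up to its logarithm. If all true densities are equal and the retainer stage is completed, then every equilibrium has $S\ge B\sum_iu_i\ge Nq_0n_0=\Omega(R_*)$.

Table 2 compares the results. Its first row includes DPR with the retainer stage deleted. Thus adding recruitments whose observations are discarded lowers the equilibrium welfare regret by a polynomial factor.

TABLE 2: Performance in a fixed contested market, with $\delta$ fixed

| Policy | $W$, honest quotes | $W$, every equilibrium | $S$, every equilibrium |
|---|---|---|---|
| UCB-type, $A=\Theta(\log B)$ | $O(\log B)$ | $\Theta(B^{2/3}\log^{1/3}B)$ | $-\Theta(B^{2/3}\log^{1/3}B)$ |
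| Any policy with $R=\tilde O(\sqrt B)$ | $\tilde O(\sqrt B)$ | $\tilde\Omega(\sqrt B)$ | at most $\tilde O(\sqrt B)$ |
| DPR | $\tilde O(\sqrt B)$ | $\tilde\Theta(\sqrt B)$ | at most $\tilde O(\sqrt B)$ |

## 6 Related Works

Most work on bandits with strategic bids seeks truthfulness. Babaioff et al. [3] and Devanur and Kakade [4] prove $\Omega(T^{2/3})$ lower bounds on welfare regret and revenue regret, respectively, for deterministic truthful pay-per-click auctions with horizon $T$. Random resampling of bids achieves square-root welfare regret with truthfulness in expectation, using random rebates [5]. For procurement, Chen et al. [6] obtain $\tilde O(T^{2/3})$ regret with exact truthfulness. They also obtain $\tilde O(\sqrt T)$ regret under honest bids, with a deviation gain of $\tilde O(T^{3/4})$ under a margin condition. Our bounds concern the quotes that workers choose in equilibrium, and require no payment computation.

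Another line of work studies strategic arms. When arms can withhold rewards in each round, Braverman et al. [11] show that adversarial low-regret algorithms admit collusive approximate equilibria. They also design mechanisms that obtain the second-best mean. Ben Yahmed et al. [12] reach that benchmark with square-root regret by paying terminal bonuses. Esmaeili et al. [13] study arms that can modify their rewards. Kleine Buening et al. [14] bound regret over all Nash equilibria when arms choose their click rates, and observe that strategic arms close the gaps on which logarithmic bounds depend. These models differ from ours in that the arms do not commit to prices. Bergemann and Välimäki [15] study sellers who reprice in every period against a Bayesian buyer.

When the buyer always selects the best offer, correlated equilibria are known to be competitive, both in Bertrand competition [16] and in first-price auctions [17]. Maiti et al. [18] study related questions for learning sellers. The undercutting deviations of Section 3 come from this literature. Its results do not apply directly here, because a bandit policy can allocate arbitrarily near a tie. Even $\varepsilon$-equilibria of the exact game can sustain profits of order $\sqrt\varepsilon$ [19].

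The observation that captive demand draws sellers toward high prices is due to Varian [20]. DPR creates such demand on purpose. To our knowledge, the equilibrium bounds in Theorems 3.4, 3.6, 4.3, 4.4 and 5.3 are new.

## 7 Discussion

Our equilibria are defined for a fixed market. Workers need not know the qualities in order to approach a correlated equilibrium. Suppose that the campaign is repeated with the policy restarted, and that each worker runs a no-swap-regret algorithm on its own realized profits. The empirical distribution of quotes then approaches the set of correlated equilibria [7].

Two other settings are outside our results. We do not treat Bayes–Nash equilibria with privately drawn types, where first-price and second-price auctions can be ranked either way even without learning [21]. We also require one quote per campaign, since repricing in every slot may allow collusion as in [11].

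The choice of policy depends on the platform's objective. In a contested market, a platform that values only its own reward gains from the near-tie that UCB creates. A platform that also values efficient assignment can use DPR, and still stays close to the second-price reward.

Section 3 uses only the payoff form $x_i(\theta_i-y_i)$, the grid of offers and the tail function. It therefore also applies to first-price pay-per-click auctions with learned click rates and bids on a similarly fine grid. There, $\theta_i$ is click rate times value, and $y_i$ is click rate times bid. We do not know whether one policy can achieve $\max\{S,W\}=\tilde O(\sqrt{NB})$ in all correlated equilibria with no dependence on $\sigma_2$.

## 8 Conclusion

We analyzed budgeted worker recruitment when workers quote prices strategically and are paid as bid. In every Nash equilibrium, a low-regret policy earns at least the second-price reward, up to its regret times a logarithm. In contested markets, however, UCB-type policies misallocate about $B^{2/3}$ tasks in every correlated equilibrium. A retainer stage reduces this to $\tilde O(\sqrt B)$ while preserving differential privacy, and no policy with regret $\tilde O(\sqrt B)$ improves on it by more than logarithmic factors.
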